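\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsthm,amssymb,amsmath,natbib,bbm}
\usepackage{algorithm,algpseudocode}

\newcommand{\1}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A characterization of loopless exact simulation with applications to the scalar and matrix generalized inverse Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $p$ is a half-integer, the generalized inverse Gaussian $\mathrm{GIG}(p,a,b)$ can be simulated exactly in a fixed number of steps and without special functions. This article shows that the role of the half-integers is an instance of a general principle. Take any parametric family, in any dimension, whose unnormalized density is a product of fixed powers and an exponential of semialgebraic functions. We prove that it has a loopless exact sampler with a closed-form set-up if and only if its normalizing constant has a closed form in the sense of Liouville. A loopless sampler combines algebraic operations with a fixed number of draws from a broad class of distributions, which includes the normal, the inverse Gaussian, and the gamma and Wishart with fixed shapes. Along the way, we show that every such family has a rejection sampler whose expected cost is bounded over the whole parameter space. For the GIG and the complex matrix GIG, the condition holds exactly when $p$ is a half-integer. For the real matrix GIG of size at least two, it never holds. We also extend the Michael--Schucany--Haas algorithm to complex matrices of every size.
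\end{abstract}

\section{Introduction}

For $p\in\R$ and $a,b>0$, the generalized inverse Gaussian $\mathrm{GIG}(p,a,b)$ has probability density function (PDF)
$$
f(x)=\frac{(a/b)^{p/2}}{2K_p(\sqrt{ab})}\,x^{p-1}\exp\left\{-\frac{ax+b/x}{2}\right\}\1(x>0).
$$
The Bessel function $K_p$ is elementary when $p$ is a half-integer, that is, when $p-1/2\in\mathbb Z$. The standard reference on the distribution is \cite{jorgensen}, and its matrix version is due to \cite{bn}. Both versions occur as full conditionals in Gibbs samplers, where the exponent $p$ is typically fixed and the other parameters change at every iteration.

The usual generators for the GIG repeat a rejection step an unbounded number of times \citep{devroye2014,hormann}. For $p=-1/2$, \cite{msh} need only one normal and one uniform variable. \cite{pena} found a recursion in $p$ that removes the rejection loop for every half-integer, and they asked whether their representations have matrix analogues. Markov chain methods for the matrix case are studied by \cite{hamura}.

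The general question of which families can be simulated without a loop was raised by \cite{devroye1996}. Recently, \cite{greaves} gave loopless algorithms for the gamma, Poisson, and binomial families. They avoid the gamma function by writing its reciprocal as an expectation. \cite{devroye2026} gave a loopless algorithm for every univariate log-concave PDF with known mode, provided that the \emph{normalized} PDF can be evaluated. For the GIG, this means evaluating $K_p$. These results leave open whether the normalizing constant is really needed, and what happens in several dimensions or without log-concavity. We know of no earlier theorem that rules out a loopless sampler for the GIG or a comparable family.

This article answers both questions for a large class of families, in a model of computation defined in Section~\ref{sec:general}. Proposition~\ref{prop:nec} shows that any loopless sampler must, in a precise algebraic sense, compute the logarithmic derivative of the normalizing constant. Proposition~\ref{prop:env} provides uniformly tight envelopes for all families in the class, with no shape assumption. Together they give the main result, Proposition~\ref{prop:main}: \emph{a loopless sampler with closed-form set-up exists if and only if the normalizing constant has a closed form.} Section~\ref{sec:gig} decides this condition for the GIG of every order and matrix size, over both $\R$ and $\C$. In particular, the half-integer restriction of \cite{pena} cannot be relaxed in this model, and their exact algorithm has no counterpart for real matrices.

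All proofs are collected in the appendix, which ends with pseudocode.

\subsection{Notation}

A set is \emph{semialgebraic} if it is a finite Boolean combination of real polynomial inequalities, and a function is semialgebraic if its graph is. Arithmetic, roots, comparisons, branching, and Cholesky and spectral decompositions are all semialgebraic operations. We use the basic theory in \cite{bcr} freely. An \emph{elementary} function is one built from semialgebraic functions by arithmetic, $\exp$, and $\log$. The letter $C$ denotes positive constants that may change between occurrences, and $f\asymp g$ means $g/C\le f\le Cg$. We write $X^*$ for the conjugate transpose.

\section{Loopless samplers and normalizing constants}\label{sec:general}

In this section, we describe the families and algorithms under study and state the general results. An \emph{Euler family} consists of PDFs $f_\theta=g(\theta,\cdot)/Z(\theta)$ on $\R^n$, indexed by $\theta\in\Theta$, with
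\begin{equation}\label{eq:euler}
g(\theta,x)=\prod_{j=1}^kP_j(\theta,x)^{s_j}\,e^{-S(\theta,x)}\,\1\{(\theta,x)\in D\},\qquad 0<Z(\theta)=\int g(\theta,x)\dd x<\infty .
\end{equation}
The sets $\Theta$ and $D\subset\Theta\times\R^n$ are semialgebraic, as are the functions $P_j>0$ and $S\ge0$ on $D$. The exponents $s_j$ are fixed real numbers. Examples include the scalar and matrix GIG with fixed $p$, normal distributions truncated to polyhedra with a fixed number of faces, and the von Mises--Fisher and Bingham distributions in stereographic coordinates.

We call a function \emph{admissible} if it is a finite sum of finite products of factors $h(\varphi(z))\1(z\in E)$. Here $E$ and $\varphi:E\to\R$ are semialgebraic, and $h$ is analytic on an open interval containing $\varphi(E)$ and satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. Thus $h$ can be a real power, $\exp$, $\log$, $\sin$, $\arctan$, the error function, or a Bessel or hypergeometric function. Admissibility is preserved by semialgebraic substitutions.

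A \emph{loopless sampler} has three stages.
\begin{enumerate}
\item \emph{Set-up.} Compute a finite vector of real numbers $c=c(\theta)$ that includes $\theta$.
\item \emph{Draws.} For $i=1,\dots,N$, draw a vector $u_i$ from a conditional PDF $k_i(u_i\mid c,u_1,\dots,u_{i-1})$ that is admissible as a function of all its arguments.
\item \emph{Output.} Return $X=\Phi(c,u_1,\dots,u_N)$, where $\Phi$ is semialgebraic.
\end{enumerate}
We require $X\sim f_\theta$ for every $\theta$. The objects $N$, $k_i$, and $\Phi$ do not depend on $\theta$, but they may depend on the exponents $s_j$ in any way.

The draws can be normal, inverse Gaussian, gamma, beta, or Wishart, with fixed shape exponents and with the other parameters computed from earlier draws. A coin with admissible success probability is also allowed, because it can be encoded as a step PDF on $(0,2)$. The definition covers the algorithm of \cite{msh}, the exact algorithm of \cite{pena}, and any fixed number of iterations of their Gibbs sampler. It also covers the universal algorithm of \cite{devroye2026} applied to a log-concave Euler family.

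A procedure with these three stages is \emph{basic} if it uses only three kinds of draws: a uniform variable $U$ on $(0,1)$, a power $R^U$ of a set-up constant $R>1$, and a coin whose probability involves only semialgebraic functions and their exponentials and real powers. After its set-up, a basic sampler is a fixed formula in finitely many uniform variables.

It remains to define closed forms. An analytic function of $t$ is \emph{Liouvillian} if it lies in a field obtained from $\C(t)$ by finitely many adjunctions of algebraic functions, antiderivatives, and exponentials of antiderivatives. An \emph{arc} is a semialgebraic map $t\mapsto\theta(t)$ from an open interval to $\Theta$. A function on $\Theta$ has a \emph{closed form} if its restriction to each arc is Liouvillian on some subinterval. This is a generous notion. It includes all elementary functions, the error function, and incomplete gamma functions of fixed shape.

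The first result applies to any set-up, whether or not it has a closed form.

\begin{proposition}\label{prop:nec}
Consider a loopless sampler for an Euler family and an arc $\theta(t)$ along which the set-up is analytic. Let $L$ be the field generated over $\C(t)$ by the entries of $c(\theta(t))$ and their derivatives. Then, on some subinterval, $z(t)=Z(\theta(t))$ is analytic and $z'/z$ is algebraic over $L$.
\end{proposition}

The reason is that a sampler yields an integral formula for $1/Z$. If $\pi_\theta$ is a PDF supported where $f_\theta>0$, the identity of \cite{gelfand} reads
\begin{equation}\label{eq:gd}
\frac1{Z(\theta)}=\E\left[\frac{\pi_\theta(X)}{g(\theta,X)}\right].
\end{equation}
For a loopless sampler, the right side is a finite-dimensional integral of an admissible function. Such integrals satisfy linear differential equations, a principle used by \cite{nakayama} to compute $Z$ itself. However, a theorem of \cite{harris} says that a function and its reciprocal can both satisfy linear equations only if the logarithmic derivative is algebraic.

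For the converse, it is convenient to add one coordinate. Define
$$
\tilde g(\theta,v,x)=\prod_jP_j(\theta,x)^{s_j}\,e^{-v}\,\1\{(\theta,x)\in D,\ v>S(\theta,x)\},
$$
so that $\int\tilde g\dd v=g$.

\begin{proposition}\label{prop:env}
For every Euler family there are a constant $C_0$, elementary functions $Z_\pm(\theta)>0$, and two basic procedures with elementary set-up $c$ that have the following properties. The first returns a point $(v,x)$ with PDF $q_-$. The second either reports failure or returns a point, with subprobability density $q_+$. Both $q_-$ and $q_+$ are semialgebraic in $(c,v,x)$, and for every $\theta\in\Theta$,
$$
Z_-\,q_-\le\tilde g\le Z_+\,q_+\quad\text{almost everywhere},\qquad Z_+\le C_0Z_- .
$$
In particular, there is an exact rejection sampler with elementary set-up that uses at most $C_0$ proposals on average, for every $\theta$.
\end{proposition}

Generators with uniformly bounded expected cost are usually designed one family at a time, or under a shape condition such as log-concavity. Proposition~\ref{prop:env} allows several modes, unbounded densities, nonconvex supports, and noncompact parameter sets. The proof uses the preparation theorem, a standard tool for parametric integrals \citep{clr}, to reduce the problem to exponential densities on polyhedra with fixed facet directions.

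Once $Z(\theta)$ is known, the rejection loop can be stopped after a fixed number of rounds without any error. We do this with a multi-round form of the acceptance-complement method of \cite{kronmal}, which also underlies \cite{greaves} and \cite{devroye2026}.

\begin{proposition}[Main result]\label{prop:main}
Every Euler family has a basic loopless sampler whose set-up consists of $Z(\theta)$ and elementary functions of $\theta$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] the family has a loopless sampler whose set-up has a closed form;
\item[(ii)] the family has a basic loopless sampler whose set-up has a closed form;
\item[(iii)] $Z$ has a closed form.
\end{enumerate}
\end{proposition}

Because (i) and (ii) are equivalent, the answer is the same for every list of permitted draws between the basic and the admissible ones.

In the applications we use a classical fact: the modified Bessel equation of order $\nu$ has a nonzero Liouvillian solution if and only if $\nu$ is a half-integer \citep{kolchin}.

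\medskip
\textbf{Example:} \textit{Under the von Mises--Fisher distribution on the unit sphere of $\R^m$, $m\ge2$, the coordinate along the mean direction has PDF proportional to $(1-x^2)^{(m-3)/2}e^{-\kappa(1-x)}$ on $(-1,1)$. Here $Z(\kappa)$ is a multiple of $e^{-\kappa}\kappa^{1-m/2}I_{m/2-1}(\kappa)$. Hence this coordinate has a loopless sampler with closed-form set-up if and only if $m$ is odd. The hyperbolic family $g(\alpha,x)=\exp\{-\alpha\sqrt{1+x^2}\}$ has no such sampler, since $Z=2K_1(\alpha)$. The standard normal truncated to $(\theta,\infty)$ does have one. Its set-up cannot be elementary, because Proposition~\ref{prop:nec} would then make the error function elementary.}

\section{The scalar and matrix GIG}\label{sec:gig}

Let $\beta=1$ for real symmetric matrices and $\beta=2$ for complex Hermitian matrices. For positive definite $d\times d$ matrices $A$ and $B$, the distribution $\mathrm{MGIG}^\beta_d(p,A,B)$ has unnormalized density
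$$
(\det X)^{p-1-\beta(d-1)/2}\exp\{-\tr(AX+BX^{-1})/2\}
$$
on the positive definite cone. The reference measure is Lebesgue measure on the real coordinates of the upper triangle. For $d=1$ this is the GIG. For fixed $p$, it is an Euler family with $\theta=(A,B)$.

Let $\omega_1,\dots,\omega_d$ be the positive square roots of the eigenvalues of $AB$, and put $\Omega=\diag(\omega)$. There is an invertible $\Lambda$ with $\Lambda^*A\Lambda=\Lambda^{-1}B(\Lambda^{-1})^*=\Omega$; see Algorithm~\ref{alg:matrix}. The map $X\mapsto\Lambda X\Lambda^*$ takes the parameters $(\Omega,\Omega)$ to $(A,B)$. Therefore
\begin{equation}\label{eq:diag}
Z(A,B)=(\det B/\det A)^{p/2}\,Z_d(\omega),\qquad\text{where } Z_d(\omega)=Z(\Omega,\Omega).
\end{equation}

We begin with a case that has a short and explicit sampler. The algorithm of \cite{msh} rests on the observation of \cite{shuster} that $X+1/X-2$ is the square of a normal variable when $X\sim\mathrm{GIG}(-1/2,\omega,\omega)$. The same is true of complex matrices.

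\begin{proposition}\label{prop:shuster}
Let $p=\pm1/2$ and $X\sim\mathrm{MGIG}^2_d(p,\Omega,\Omega)$. Let $Y$ be Hermitian with independent coordinates $Y_{ii}\sim\mathrm N(0,1/\omega_i)$ and $\operatorname{Re}Y_{ij},\operatorname{Im}Y_{ij}\sim\mathrm N(0,1/(\omega_i+\omega_j))$ for $i<j$. Then
$$
X+X^{-1}-2I=_dY^2,\qquad Z_d(\omega)=\frac{(2\pi)^{d^2/2}\exp(-\sum_i\omega_i)}{\prod_i\omega_i^{1/2}\prod_{i<j}(\omega_i+\omega_j)} .
$$
Algorithm~\ref{alg:matrix} draws exactly from $\mathrm{MGIG}^2_d(p,A,B)$ using $d^2$ normal variables, $d$ uniform variables, two spectral decompositions, and $O(d^3)$ further arithmetic operations and square roots.
\end{proposition}

Given $Y^2$, there are $2^d$ candidates for $X$. Their weights are Pfaffians, which lets us choose among them one eigenvalue at a time.

The normalizing constant itself is familiar in mathematical physics. It is a determinant of Bessel functions \citep[see, for example,][]{bertola} and simplifies at half-integer orders \citep{alexandrov}. The law of $Y$ is the Gaussian measure of \cite{kontsevich}, to which \cite{borot} apply Schur's Pfaffian identity. The contribution of Proposition~\ref{prop:shuster} is the identity in distribution and the algorithm.

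The algorithm also gives a matrix form of the Gibbs sampler of \cite{pena}. For a positive integer $k$, we have $(\det X)^{-k}\propto\int\exp\{-\tr(G^*XG)/2\}\dd G$, where $G$ ranges over complex $d\times k$ matrices. Thus $\mathrm{MGIG}^2_d(-1/2-k,A,B)$ is a marginal of a joint law under which $G\mid X$ is Gaussian and $X\mid G\sim\mathrm{MGIG}^2_d(-1/2,A+GG^*,B)$.

We can now give the full classification.

\begin{proposition}\label{prop:class}
Fix $p\in\R$, $d\ge1$, and $\beta\in\{1,2\}$. The family $\mathrm{MGIG}^\beta_d(p,A,B)$, indexed by positive definite $A$ and $B$, has a loopless sampler with closed-form set-up if and only if
$$
p\text{ is a half-integer}\qquad\text{and}\qquad(d=1\ \text{ or }\ \beta=2).
$$
\end{proposition}

In the scalar case, Proposition~\ref{prop:nec} also identifies what a sampler has to compute. The recursion of \cite{pena} uses the weight $w=K_{p-2}(t)/K_p(t)$ with $t=\sqrt{ab}$. This weight is a rational function of $t$ and $K_p'/K_p$. Along the arc $a=b=t$, it is therefore algebraic over the field $L$ of \emph{every} loopless sampler with analytic set-up, for every real $p$.

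\section{Conclusions}

For Euler families, loopless simulation in closed form is equivalent to normalization in closed form, while simulation in uniformly bounded expected time is always possible. For the GIG, this equivalence singles out the half-integers and separates real matrices from complex ones.

The results have two limitations. First, the impossibility statements concern the model of Section~\ref{sec:general}. They do not cover arbitrary expressions in the sense of \cite{devroye1996}, which may apply the floor function or nested transcendental functions to random quantities. Nor do they cover draws whose shape exponents vary continuously with $\theta$. Second, the constant $C_0$ depends on the family, including its dimension and exponents, and we have not estimated it. The general construction is thus an existence result. An explicit loopless algorithm for the complex matrix GIG, with cost polynomial in $d$ and in the half-integer $|p|$, would be a natural next step.

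\appendix

\section{Appendix}

\subsection{Proofs of Propositions}

Besides the classical facts already mentioned, we use four published results.
\begin{enumerate}
\item[(R1)] \emph{Reciprocals} \citep{harris,singer}. Let $L\supset\C$ be a differential field of meromorphic functions. If $z\ne0$ and $1/z$ both satisfy nonzero homogeneous linear differential equations over $L$, then $z'/z$ is algebraic over $L$.

\item[(R2)] \emph{Preparation} \citep[Theorem 2.1]{dries}. Let $P_1,\dots,P_k$ be positive semialgebraic functions of $(w,x)$ on a subset of $\R^m\times\R$. The domain has a finite semialgebraic partition such that, on each part, $x\ne\zeta(w)$ and $P_j\asymp a_j(w)|x-\zeta(w)|^{\alpha_j}$. Here $\zeta$ and $a_j>0$ are semialgebraic and $\alpha_j\in\mathbb Q$.

\item[(R3)] \emph{Error bound} \citep{hoffman}. For each real matrix $H$ there is a constant $C$ such that $\operatorname{dist}(t,\Pi)\le C\|(Ht-\eta)_+\|$ for all $t$ and all nonempty polyhedra $\Pi=\{t:Ht\le\eta\}$.

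\item[(R4)] \emph{Liouvillian solutions} \citep[Section 1.5]{put}. Let $\mathcal L$ be a nonzero linear differential operator over $\C(t)$. Its Liouvillian solutions form a subspace that is stable under the differential Galois group, and the identity component of that group acts triangularly on it. Consequently, this subspace is the solution space of a monic operator over $\C(t)$ that is a product of first-order operators over the algebraic closure $\overline{\C(t)}$.
\end{enumerate}
Every solution of a product of first-order operators over $\overline{\C(t)}$ is Liouvillian. Hence the operator in (R4) is the unique monic right factor of $\mathcal L$ of largest order that is such a product. We call it the \emph{Liouvillian factor} of $\mathcal L$.

\subsubsection*{Proposition \ref{prop:nec}}

The first lemma is a version of the closure of holonomic functions under integration; compare \cite{oaku}. The powers $|Q|^\lambda$ come from \cite{bernstein}, and the counting argument follows \cite{lipshitz}. We give a full proof because the parameters enter through nonalgebraic functions and the integrand need not be regular at the boundary of its support.

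\begin{lemma}\label{lem:int}
Let $T\subset\R^m$ be an open box, and let $c:T\to\R^r$ be analytic with entries that are algebraically independent over $\R$. Let $\mathcal R$ be the ring generated over $\R$ by these entries and all their partial derivatives. Suppose that $F$ is admissible on $\R^r\times\R^n$ and that $\int|F(c(t),u)|\dd u$ is locally bounded on $T$. Then $I(t)=\int F(c(t),u)\dd u$ is annihilated, as a distribution, by a nonzero operator $\sum_ja_j(t)\partial_{t_1}^j$ with $a_j\in\mathcal R$.
\end{lemma}

\begin{proof}
\textbf{Step 1: equations away from a hypersurface.} Outside the zero set of a nonzero polynomial $Q_0(c,u)$, the indicators occurring in $F$ are locally constant, and the semialgebraic functions are analytic and algebraic over $\R(c,u)$. The set $\{Q_0\ne0\}$ has finitely many components. On each of them, $F$ and its derivatives span a finite-dimensional space over $\R(c,u)$. Indeed, this holds for each factor $h\circ\varphi$ by the equation for $h$ (or trivially, if $\varphi$ is constant), and it is preserved by sums and products.

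Substitute $c=c(t)$, and write $F$ also for the resulting function of $(t,u)$. By algebraic independence, nonzero polynomials become nonzero elements of the integral domain $\mathcal R[u]$, so their zero sets are null. Collect spanning sets from all the components, each extended by zero. We obtain a nonzero $Q\in\mathcal R[u]$ and an analytic vector $V$ on $\{Q\ne0\}$, with first entry $F$, such that
\begin{equation}\label{eq:system}
Q\,\partial_yV=M_yV
\end{equation}
for each coordinate $y$ of $(t,u)$. The matrices $M_y$ have entries in $\mathcal R[u]$. It follows that $F$ satisfies a scalar equation in each coordinate. After multiplying $Q$ by the leading coefficients of these equations, we may write them as
\begin{equation}\label{eq:scalar}
Q\,\partial_y^{\ell}F=\sum_{j<\ell}q_{y,j}\,\partial_y^jF,\qquad q_{y,j}\in\mathcal R[u],\quad\ell=\ell(y)\ge1 .
\end{equation}

\textbf{Step 2: smoothing.} Put $F_\lambda=|Q|^\lambda F$. We claim that, for each $k$ and all large $\lambda$, the function $F_\lambda$ agrees almost everywhere with a $C^k$ function on $T\times\R^n$.

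We need a one-variable estimate. If $f^{(\ell)}=\sum_{j<\ell}b_jf^{(j)}$ on $[-1,1]$ with $|b_j|\le1$, then
\begin{equation}\label{eq:jet}
\max_{j<\ell}|f^{(j)}(0)|\le C_\ell\int_{-1}^1|f| .
\end{equation}
To prove it, scale $f$ so that the left side is $1$. Gronwall's inequality bounds $f^{(\ell)}$ by a constant. On $[-\epsilon,\epsilon]$, the Taylor polynomial of degree $\ell-1$ has $L^1$ norm at least $\epsilon^\ell/C$, and the remainder has $L^1$ norm at most $C\epsilon^{\ell+1}$. A small fixed $\epsilon$ gives \eqref{eq:jet}.

Fix a coordinate $y$ and a compact box $B$ in the interior of a compact box $B'\subset T\times\R^n$. For $\xi\in B$, let $G(\xi)$ be the integral of $|F|$ over the chord of $B'$ through $\xi$ in direction $y$. Then $G$ is integrable on $B$ and constant along chords. Suppose that $Q(\xi)\ne0$, and put $\rho=\delta|Q(\xi)|$ with a small constant $\delta$. Then $\rho\le1$, and the segment of half-length $\rho$ around $\xi$ lies in $B'$ and satisfies $|Q|\ge|Q(\xi)|/2$ and $|q_{y,j}/Q|\le1/\rho$. Rescaling \eqref{eq:jet} to this segment gives
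$$
|\partial_y^jF(\xi)|\le C_j\,|Q(\xi)|^{-j-1}G(\xi)
$$
for $j<\ell$. Differentiating \eqref{eq:scalar} extends this bound to every $j$ by induction. Therefore $|\partial_y^jF_\lambda|\le C|Q|^{\lambda-j-1}G$ on $B\cap\{Q\ne0\}$.

Let $J$ be a positive integer and $\lambda>J+1$. On almost every chord, $G$ is finite and $Q$ has finitely many zeros. On such a chord, the derivatives of $F_\lambda$ of order at most $J$ tend to $0$ at these zeros, so $F_\lambda$ is $C^J$ along it. Thus the distributional derivatives $\partial_y^jF_\lambda$ with $j\le J$ are locally integrable, for every coordinate $y$. For any test function $\chi$, the Fourier transform of $\chi F_\lambda$ consequently decays to order $J$. Taking $J>k+m+n$ proves the claim.

\textbf{Step 3: eliminating $u$.} Let $\partial^\alpha$ be a derivative of order at most $k$ in the $n+1$ variables $(t_1,u)$. By \eqref{eq:system}, on $\{Q\ne0\}$ we have
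$$
\partial^\alpha F_\lambda=|Q|^\lambda Q^{-k}\,w_\alpha^\top V,
$$
where $w_\alpha$ has entries in $\mathcal R[\lambda,u]$ of degree at most $Ck$ in $u$. These $\binom{k+n+1}{n+1}$ vectors lie in a free $\mathcal R[\lambda]$-module of rank $O(k^n)$. For large $k$, there is thus a nontrivial relation $\sum_\alpha a_\alpha(t,\lambda)w_\alpha=0$ with $a_\alpha\in\mathcal R[\lambda]$. After dividing by a power of $\lambda$, we may assume that some $a_\alpha(\cdot,0)$ is nonzero.

By Step 2, $\sum_\alpha a_\alpha(t,\lambda)\partial^\alpha F_\lambda=0$ as a distribution on all of $T\times\R^n$ when $\lambda$ is large. Paired with a test function, the left side is holomorphic for $\operatorname{Re}\lambda>0$. It is continuous as $\lambda\downarrow0$ by dominated convergence. Hence the identity holds at $\lambda=0$. We write it as
$$
\sum_\mu\mathcal A_\mu(t,\partial_{t_1})\,\partial_u^\mu F=0,
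$$
where the operators $\mathcal A_\mu$ have coefficients in $\mathcal R$ and are not all zero.

\textbf{Step 4: integration.} Choose $\nu$ of least order with $\mathcal A_\nu\ne0$. Test the identity against $\psi(t)\,u^\nu\chi(u/R)$, where $\psi$ and $\chi$ are test functions and $\chi=1$ near $0$. For $|\mu|\ge|\nu|$, the functions $\partial_u^\mu\{u^\nu\chi(u/R)\}$ are bounded uniformly in $R\ge1$. As $R\to\infty$, they converge pointwise to $\nu!$ if $\mu=\nu$ and to $0$ otherwise. Dominated convergence gives $\mathcal A_\nu I=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Each fiber $D_\theta$ is semialgebraic of positive measure, so it contains an open cube. Choose the cube semialgebraically in $\theta$, and let $\pi_\theta$ be its uniform PDF. Define
$$
F_1(c,x)=g(\theta,x),\qquad F_2(c,u)=\frac{\pi_\theta(\Phi(c,u))}{g(\theta,\Phi(c,u))}\prod_{i=1}^Nk_i(u_i\mid c,u_1,\dots,u_{i-1}),
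$$
where the quotient is $0$ outside the cube. Both functions are admissible. At $c=c(\theta(t))$ they are nonnegative almost everywhere, and by \eqref{eq:gd} their integrals are $z(t)$ and $1/z(t)$.

Among $t$ and the entries of $c(\theta(t))$, choose a maximal algebraically independent subfamily. Each remaining entry satisfies a polynomial equation over this subfamily. If the equation has least degree in that entry, its partial derivative in that entry does not vanish identically along the arc. By the implicit function theorem, the remaining entries are semialgebraic functions of the chosen ones on a subinterval. Substituting these functions in $F_1$ and $F_2$, we may assume that the entries of $c$ are algebraically independent.

Let $Q_0$ be a nonzero polynomial outside whose zero set $F_i$ is continuous. Shrink the interval so that, for $i=1,2$, the polynomial $Q_0(c(\theta(t)),\cdot)$ is nonzero for every $t$. Fatou's lemma then shows that both $z$ and $1/z$ are lower semicontinuous. Hence both are continuous.

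By Lemma~\ref{lem:int}, $z$ and $1/z$ satisfy nonzero linear equations with analytic coefficients in $L$. On a subinterval where the leading coefficients do not vanish, continuous distributional solutions are analytic. The result follows from (R1).
\end{proof}

\subsubsection*{Proposition \ref{prop:env}}

In this part, constants never depend on the parameter or on the point. A \emph{monomial} is a function $a(\theta)y_1^{\alpha_1}\cdots y_n^{\alpha_n}$ with $a>0$ semialgebraic and $\alpha_i\in\mathbb Q$. A \emph{monomial cell} is a set
$$
M=\{(\theta,y):\theta\in E,\ \ m_i(\theta,y_1,\dots,y_{i-1})<y_i<1\ \text{ for } i=1,\dots,n\},
$$
where $E$ is semialgebraic. Each $m_i$ is either zero or a monomial that is at most $1/2$ wherever the preceding conditions hold.

\begin{lemma}\label{lem:cells}
Let $P_1,\dots,P_k$ be positive semialgebraic functions on $D\subset\Theta\times\R^n$. Apart from a set whose fibers are null, $D$ is a finite disjoint union of images of monomial cells under semialgebraic injections $(\theta,y)\mapsto(\theta,x)$. Each $x_i$ depends only on $(\theta,y_1,\dots,y_i)$ and is smooth and monotone in $y_i$. On each cell, every $P_j$ and the Jacobian $\prod_i|\partial x_i/\partial y_i|$ are comparable, in the sense of $\asymp$, to monomials.
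\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write $w=(\theta,x_1,\dots,x_{n-1})$. Apply (R2) in $x_n$, refine to a cell decomposition, and discard the graphs. With $y=|x_n-\zeta(w)|$, each remaining piece is a band
$$
w\in D',\qquad l(w)<y<r(w),\qquad 0\le l<r\le\infty,
$$
on which $P_j\asymp a_j(w)y^{\alpha_j}$.

If $r=\infty$, cut the band at $l+1$ and replace $y$ by $1/y$ on the unbounded part. We may thus assume that $r$ is finite. Split $D'$ according to whether $l=0$, $0<l\le r/2$, or $l>r/2$. In the last case $y\asymp r$, so the $P_j$ are comparable to functions of $w$ alone, and replacing $y$ by $y-l$ leads to the first case. Finally, divide $y$ by its upper limit. The band is now $l(w)<y<1$, with $l\equiv0$ or $0<l\le1/2$. All the $P_j$ and $|\partial x_n/\partial y|$ are comparable to functions of the form $a(w)y^\alpha$.

Apply the induction hypothesis on $D'$ to these coefficients $a$, and to $l$ if it is nonzero. If $l\equiv0$, take $m_n=0$ and $y_n=y$. Otherwise, on each resulting cell choose a monomial $m_n$ with $m_n\le l\le Cm_n$. Let $y$ be the image of $y_n$ under the increasing affine map from $(m_n,1)$ onto $(l,1)$. Its slope lies in $[1/2,1]$, and $y_n\le y\le y_n+l\le Cy_n$. All the comparisons are therefore preserved.
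\end{proof}

Since these maps are triangular, the change-of-variables formula holds for them by Fubini's theorem.

\begin{lemma}\label{lem:power}
Suppose that $S=0$ in \eqref{eq:euler}, and allow $Z(\theta)=0$. Then the procedures and bounds of Proposition~\ref{prop:env} exist for $g$ in place of $\tilde g$, with $Z_\pm=0$ where $Z=0$. Moreover, $Z$ is comparable to a finite sum of terms
\begin{equation}\label{eq:mass}
\1(\theta\in E)\,A(\theta)\prod_{i=1}^n\log R_i(\theta).
\end{equation}
Here $E$ and $R_i$ are semialgebraic, $\log R_i\ge1$, and $A$ is a product of real powers of positive semialgebraic functions.
\end{lemma}

\begin{proof}
It suffices to treat one cell of Lemma~\ref{lem:cells}. The bounds for different cells can then be added, and each procedure starts by selecting a cell with probability proportional to the mass of its bound.

\textbf{Step 1: a polyhedron.} Put $t_i=-\log y_i$. For $\theta\in E$, the fiber of the cell becomes the interior of a polyhedron $\Pi=\{t:Ht\le\eta(\theta)\}$ in the positive orthant. The matrix $H$ is fixed and rational, and the entries of $\eta$ are logarithms of positive semialgebraic functions. In these coordinates, the unnormalized density is comparable to $A_0(\theta)e^{\gamma\cdot t}\1(t\in\Pi)$. Here $\gamma\in\R^n$ is fixed, and $A_0$ is a product of real powers of positive semialgebraic functions.

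The integral is finite and $\Pi$ has interior points. Hence $\gamma\cdot\rho<0$ for every nonzero recession direction $\rho$ of $\Pi$. It follows that $\gamma\cdot t$ attains its maximum over $\Pi$ on a compact face $\mathcal F$. Let $t^*$ be the lexicographically first vertex of $\mathcal F$. Applying (R3) to $H$ with the extra row $-\gamma$ gives
\begin{equation}\label{eq:hoff}
\operatorname{dist}(t,\mathcal F)\le C\,\gamma\cdot(t^*-t),\qquad t\in\Pi .
\end{equation}

Given valid values of the earlier coordinates, $t_i$ ranges over an interval of length at least $\log2$. Choose $t'_1,\dots,t'_n$ in turn, taking $t'_i$ as close to $t_i^*$ as possible subject to being at distance at least $(\log2)/2$ from the ends of its interval. The ends are affine in the earlier coordinates with fixed slopes, so $\|t'-t^*\|\le C$ by induction. Every inequality holds at $t'$ with slack at least $(\log2)/2$. Thus $\Pi$ contains a ball $\mathcal O$ of fixed radius centered at $t'$.

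\textbf{Step 2: a box of the right shape.} Let $\mathcal E$ be a finite set of nonzero rational vectors, depending only on $H$, that contains the coordinate vectors and a vector parallel to each possible edge of $\Pi$. For $e\in\mathcal E$, define
$$
L_e=\max\bigl(\{1\}\cup\{L:Le\text{ is a difference of two vertices of }\mathcal F\}\bigr).
$$
Go through $\mathcal E$ in order of decreasing $L_e$, breaking ties in a fixed way, and keep each vector that is independent of those already kept. This gives a basis $e_1,\dots,e_n$. Put $L_i=L_{e_i}$ and
$$
\mathcal B=\Bigl\{\sum_i\xi_ie_i:|\xi_i|\le L_i\Bigr\}.
$$
Every $e\in\mathcal E$ is a combination, with bounded coefficients, of basis vectors for which $L_i\ge L_e$. Hence $L_ee\in C\mathcal B$. Each vertex of $\mathcal F$ can be reached from $t^*$ along a bounded number of edges of $\mathcal F$. Therefore $\mathcal F\subset t^*+C_1\mathcal B$ for a fixed integer $C_1$.

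For an inner bound, let $\bar t$ be the average of the vertices of $\mathcal F$, and put $t''=(\bar t+t')/2$. The convex set $(\mathcal F+\mathcal O)/2$ lies in $\Pi$, and $\gamma\cdot t\ge\gamma\cdot t^*-C$ on it. It contains the points $t''\pm L_ie_i/C$. When $L_i=1$, this is because of the ball $\mathcal O$. Otherwise $L_ie_i$ is a difference of vertices, and $\bar t\pm L_ie_i/N_0\in\mathcal F$, where $N_0\le C$ is the number of vertices. By convexity, the set contains $t''+\mathcal B/C_2$ for a fixed integer $C_2$.

Write $t-t^*=\sum_i\xi_ie_i$. The two inclusions and \eqref{eq:hoff} show that, for a small fixed rational $\epsilon>0$,
\begin{equation}\label{eq:sandwich}
\frac1C\,\1(t\in t''+\mathcal B/C_2)\ \le\ e^{\gamma\cdot(t-t^*)}\1(t\in\Pi)\ \le\ \prod_{i=1}^n\exp\{-\epsilon(|\xi_i|-C_1L_i)_+\}.
\end{equation}
Since $L_i\ge1$, the integrals of both outer expressions are comparable to $\prod_iL_i$. Multiplying them by suitable constant multiples of $A=A_0e^{\gamma\cdot t^*}$ gives lower and upper bounds for the density with comparable masses.

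\textbf{Step 3: implementation.} The vertices of $\Pi$ are rational linear functions of $\eta$. A vertex belongs to $\mathcal F$ exactly when $\gamma$ lies in the cone generated by the rows of $H$ that are active there. All the choices above are therefore determined by the signs of affine functions of $\eta$ with rational linear parts. These signs are semialgebraic in $\theta$. After a finite semialgebraic partition of $E$, the basis is fixed, and $\exp(t_i^*)$, $\exp(t_i'')$, and $R_i=\exp(L_i)$ are semialgebraic. This proves \eqref{eq:mass} and shows that the two masses are elementary.

Under either normalized bound in \eqref{eq:sandwich}, the $\xi_i$ are independent. For the lower bound, $\exp(\xi_i)$ is a set-up constant times $(R_i^{2/C_2})^U$. For the upper bound, it is a mixture of $R_i^{-C_1}(R_i^{2C_1})^U$ and $(R_i^{C_1}U^{-1/\epsilon})^{\pm1}$, with elementary weights. The vector $y$ is a semialgebraic function of these variables and $\theta$, because the $e_i$ are rational. We map $y$ to $x$ if it lies in the cell and report failure otherwise. For the lower bound, failure has probability zero. Since $\epsilon$ is rational, the resulting densities are semialgebraic in $x$ and the set-up constants, among which we include the $L_i$ and the masses.
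\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:env}]
For $v>0$, let $g_0=e^v\tilde g$ and
$$
\mu(\theta,v)=\int g_0(\theta,v,x)\dd x\le e^vZ(\theta).
$$
The function $g_0$ has no exponential factor. By Lemma~\ref{lem:power} with parameter $(\theta,v)$, the function $\mu$ is comparable to a finite sum of terms \eqref{eq:mass}. Apply (R2) in $v$ to all the semialgebraic functions in these terms, extended by $1$ outside their domains. Refine the partition to respect the sets $E$ and the graphs of $\zeta\pm1$. Apart from finitely many graphs, $\Theta\times(0,\infty)$ is then divided into finitely many bands $v_0(\theta)<v<v_1(\theta)$.

A fiber of a band either has length at most $1$, or satisfies $|v-\zeta(\theta)|\ge1$ throughout. In the second case, $|v-\zeta|/|v'-\zeta|\le1+|v-v'|$ for any two of its points. Each prepared function then changes by a factor of at most $C(1+|v-v'|)^C$. So does each $\log R_i$, because it is at least $1$. Hence, for a fixed integer $J$,
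\begin{equation}\label{eq:growth}
\mu(\theta,v)\le C(1+|v-v'|)^J\mu(\theta,v').
\end{equation}

On each band, define
$$
\kappa_-=e^{-v_0-1}\,\1(v<v_0+1),\qquad\kappa_+=C\,e^{-v_0}(1+v-v_0)^{-J-2},
$$
with $C$ large enough that $\kappa_-\le e^{-v}\le\kappa_+$. We claim that
\begin{equation}\label{eq:kappa}
\int_{v_0}^{v_1}\kappa_+\,\mu\dd v\le C\int_{v_0}^{v_1}\kappa_-\,\mu\dd v\le CZ(\theta).
\end{equation}
If the fiber has length at most $1$, this holds because $\kappa_+\asymp\kappa_-$. Otherwise, averaging \eqref{eq:growth} over $v'\in(v_0,v_0+1)$ gives $\mu(\theta,v)\le C(1+v-v_0)^J\int_{v_0}^{v_0+1}\mu(\theta,v')\dd v'$, and integration against $\kappa_+$ gives \eqref{eq:kappa}.

Apart from the elementary factor $e^{-v_0(\theta)}$, the functions $\kappa_\pm g_0$ on a band satisfy the hypotheses of Lemma~\ref{lem:power}, now with parameter $\theta$ and variables $(v,x)$. Take the lower bound supplied for $\kappa_-g_0$ and the upper bound supplied for $\kappa_+g_0$. They enclose $\tilde g$ on the band, and their masses are comparable by \eqref{eq:kappa}. Summing over the bands gives $Z_\pm q_\pm$.

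Finally, accepting a proposal with probability $\tilde g/(Z_+q_+)$ is an exact rejection scheme. It uses $Z_+/Z\le Z_+/Z_-\le C_0$ proposals on average, counting failures.
\end{proof}

\subsubsection*{Proposition \ref{prop:main}}

\begin{proof}
We may assume that $C_0\ge2$. Let $\tilde f=\tilde g/Z$. Since $Z_-\le Z\le Z_+\le C_0Z_-$, Proposition~\ref{prop:env} gives $q_-/C_0\le\tilde f\le C_0q_+$. Choose an integer $N$ such that
$$
\delta=\left(1-\frac1{2C_0}\right)^N\le\frac1{C_0},\qquad\text{and set}\qquad r=\frac{\tilde f-\delta q_-}{1-\delta}.
$$
Then $r$ is a PDF and $r\le2C_0q_+$. Make $N$ independent proposals from $q_+$, and accept each one that does not fail with probability $r/(2C_0q_+)$. Each round produces an accepted point with probability exactly $1/(2C_0)$, and an accepted point has PDF $r$. Return the first accepted point, or a fresh draw from $q_-$ if there is none. The result has PDF $(1-\delta)r+\delta q_-=\tilde f$, so its $x$-component has PDF $f_\theta$.

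The acceptance probability is a semialgebraic function times $\tilde g$, minus a semialgebraic function. The sampler is therefore basic, and its only set-up constant that need not be elementary is $Z$. This proves the first statement and shows that (iii) implies (ii). Clearly (ii) implies (i).

Suppose that (i) holds, and fix an arc. On a subinterval, all entries of the set-up are Liouvillian, and so are all elements of the field $L$ in Proposition~\ref{prop:nec}. On a smaller subinterval, $z'/z$ is algebraic over $L$. Hence $z$ is Liouvillian there, which proves (iii).
\end{proof}

\subsubsection*{Proposition \ref{prop:shuster}}

\begin{proof}
We first show that the image of $(\det X)^{p-d}\dd X$ under $X\mapsto X+X^{-1}-2I$ equals the image of $\mathrm dY$ under $Y\mapsto Y^2$. Both images are unitarily invariant. By Weyl's integration formula, it is enough to compare their eigenvalue densities, omitting the common constant.

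Write $\Delta(z)=\prod_{i<j}(z_i-z_j)$, and fix $z_1>\dots>z_d>0$. Put $\sigma_i=z_i/(z_i+4)$. The two solutions of $x_i+1/x_i-2=z_i$ are $x_i=(1+s_i)/(1-s_i)$ with $s_i=\pm\sqrt{\sigma_i}$. Direct calculation gives
$$
(x_i-x_j)^2=(z_i-z_j)\,x_ix_j\,\frac{s_i-s_j}{s_i+s_j},\qquad
\left|\frac{\mathrm dx_i}{\mathrm dz_i}\right|=\frac{x_i}{\sqrt{z_i(z_i+4)}},\qquad
\frac{x_i^p}{\sqrt{z_i+4}}=\frac{1+2ps_i}2 .
$$
Thus one choice of signs contributes
\begin{equation}\label{eq:weight}
\Delta(x)^2\prod_ix_i^{p-d}\left|\frac{\mathrm dx_i}{\mathrm dz_i}\right|=\frac{\Delta(z)}{\prod_i\sqrt{z_i}}\;W(s)\prod_i\frac{1+2ps_i}2,\qquad W(s)=\prod_{i<j}\frac{s_i-s_j}{s_i+s_j}>0 .
\end{equation}
Summing over the signs gives $\Delta(z)\prod_iz_i^{-1/2}\,\E[W(s)]$. In this expectation, the $s_i$ are independent with probabilities $(1+2ps_i)/2$, so that $\E[s_i]=2p\sigma_i$. Similarly, $(y_i-y_j)^2=(z_i-z_j)(y_i-y_j)/(y_i+y_j)$ when $y_i=\pm\sqrt{z_i}$. The second image therefore has eigenvalue density $\Delta(z)\prod_iz_i^{-1/2}\,\E[W(y)]$, with independent fair signs.

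If $d$ is odd, append a coordinate equal to $0$, which does not change $W$. The identity of \cite{schur} states that $W(s)$ is the Pfaffian of the skew-symmetric matrix with off-diagonal entries $(s_i-s_j)/(s_i+s_j)$. Each term of a Pfaffian is a product over disjoint pairs. By independence, the expectation can be taken entry by entry. Since $(2p)^2=1$,
$$
\E\left[\frac{s_i-s_j}{s_i+s_j}\right]=\frac{\E[(s_i-s_j)^2]}{\sigma_i-\sigma_j}=\frac{\sigma_i+\sigma_j-2\sigma_i\sigma_j}{\sigma_i-\sigma_j}=\frac{z_i+z_j}{z_i-z_j}=\E\left[\frac{y_i-y_j}{y_i+y_j}\right].
$$
The two image measures are therefore equal. Weighting them by $M\mapsto\exp\{-\tr(\Omega M)/2\}$ gives the identity in distribution, together with
$$
Z_d(\omega)=e^{-\tr\Omega}\int\exp\{-\tr(\Omega Y^2)/2\}\dd Y .
$$
Because $\tr(\Omega Y^2)=\sum_i\omega_iY_{ii}^2+\sum_{i<j}(\omega_i+\omega_j)|Y_{ij}|^2$, this is the stated formula.

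It remains to justify the algorithm. The $2^d$ preimages of $X+X^{-1}-2I$ share their eigenvectors and their exponential weight. Their conditional probabilities are thus proportional to \eqref{eq:weight}. Let $\Gamma(m)$ be the skew-symmetric matrix with off-diagonal entries
\begin{equation}\label{eq:gamma}
\Gamma(m)_{ij}=\frac{\sigma_i+\sigma_j-2m_im_j}{\sigma_i-\sigma_j}.
\end{equation}
Suppose that $s_1,\dots,s_{i-1}$ have been chosen. Set $m_j=s_j$ for $j<i$ and $m_j=2p\sigma_j$ for $j\ge i$. The entrywise argument shows that $\E[W(s)\mid s_1,\dots,s_{i-1}]=\Pf\Gamma(m)>0$. Hence $s_i$ takes the value $s$ with conditional probability
$$
\frac{1+2ps}2\cdot\frac{\Pf\Gamma(m')}{\Pf\Gamma(m)},
$$
where $m'$ is $m$ with $m_i$ replaced by $s$. The Pfaffian is affine in $m_i$, and $\mathrm d\log\Pf\Gamma=\tr(\Gamma^{-1}\mathrm d\Gamma)/2$. The ratio of Pfaffians is therefore $1+(s-m_i)\rho_i$, where
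\begin{equation}\label{eq:rho}
\rho_i=-2\sum_{j\ne i}\frac{m_j\,\{\Gamma(m)^{-1}\}_{ji}}{\sigma_i-\sigma_j}.
\end{equation}
Each choice changes $\Gamma$ by a matrix of rank at most two, so its inverse can be updated in $O(d^2)$ operations. The total cost is as stated.
\end{proof}

\subsubsection*{Proposition \ref{prop:class}}

\begin{proof}
By Proposition~\ref{prop:main}, we must decide when $Z$ has a closed form.

\textbf{Sufficiency.} For $d=1$ the two values of $\beta$ give the same family, so let $\beta=2$. For $p=1/2$, Proposition~\ref{prop:shuster} and \eqref{eq:diag} show that $Z=R\exp(-\sum_i\omega_i)$. Both $R$ and $\sum_i\omega_i=\tr\{(A^{1/2}BA^{1/2})^{1/2}\}$ are analytic semialgebraic functions of $(A,B)$. Raising $p$ by $1$ multiplies the integrand by the polynomial $\det X$. This amounts to applying a constant-coefficient differential operator in $A$ to $Z$, which preserves this form. Negative half-integers follow from the substitution $X\mapsto X^{-1}$, which changes $(p,A,B)$ to $(-p,B,A)$.

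\textbf{Necessity.} Keep $p$ and $\beta$ fixed. Say that size $d$ is \emph{solvable} if, for every line segment $t\mapsto\omega(t)$ in $(0,\infty)^d$, the function $Z_d(\omega(t))$ is Liouvillian on a subinterval. This holds when $Z$ has a closed form. We show that solvability passes from $d\ge2$ to $d-1$, and then examine sizes $1$ and $2$.

\emph{A limit formula.} As in \cite{butler}, use the Schur complement to write
$$
X=\begin{pmatrix}u&uv^*\\ uv&\Sigma+uvv^*\end{pmatrix},\qquad\mathrm dX=u^{\beta(d-1)}\dd u\dd v\dd\Sigma,\qquad\det X=u\det\Sigma .
$$
For $\Omega=\diag(\tau,\Omega')$,
$$
\tr\{\Omega(X+X^{-1})\}=\tau(u+1/u)+\tr\{\Omega'(\Sigma+\Sigma^{-1})\}+v^*(u\Omega'+\tau\Sigma^{-1})v .
$$
Put $\nu=\beta(d-1)/2$. Integrating out $v$ gives
\begin{equation}\label{eq:limit}
\frac{Z_d(\tau,\omega')}{2(2\pi/\tau)^\nu K_{p+\nu}(\tau)}=Z_{d-1}(\omega')\;\E\left[\det(I+U\Omega'\Sigma/\tau)^{-\beta/2}\right],
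\end{equation}
where $U\sim\mathrm{GIG}(p+\nu,\tau,\tau)$ and $\Sigma\sim\mathrm{MGIG}_{d-1}^\beta(p,\Omega',\Omega')$ are independent. The quantity inside the expectation lies in $(0,1]$, and $U\to1$ in probability as $\tau\to\infty$. Hence the expectation tends to $1$.

\emph{Passing to the limit.} Limits of Liouvillian functions need not be Liouvillian, so we take the limit in a differential equation. Suppose that size $d$ is solvable. Fix a segment $\omega'(t)$, and let $z(t,\tau)=Z_d(\tau,\omega'(t))$. This function is analytic, being a Laplace transform. By Lemma~\ref{lem:int} with $c=(t,\tau)$, it is annihilated by a nonzero operator $\mathcal L$ in $\partial_t$ with coefficients in $\R[t,\tau]$. Let $k_0$ be the countable field generated by the real coefficients of these polynomials.

For a number $\tau>0$ that is transcendental over $k_0$, the specialization $\mathcal L_\tau$ is nonzero. Let $\mathcal M_\tau$ be its Liouvillian factor. By solvability and analyticity, $\mathcal M_\tau z(\cdot,\tau)=0$. The characterization following (R4) is purely algebraic, so forming the Liouvillian factor commutes with field automorphisms of $\C$.

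Fix one transcendental value $\tau_0$. Every automorphism of $\C$ over $k_0(\tau_0)$ fixes $\mathcal M_{\tau_0}$, so its coefficients lie in $k_0(\tau_0,t)$. Replacing $\tau_0$ by the indeterminate $\tau$ gives an operator $\mathcal M$ over $k_0(\tau,t)$. Every other transcendental value is the image of $\tau_0$ under an automorphism over $k_0$. Thus $\mathcal M$ specializes to $\mathcal M_\tau$ at all such values. They are dense, so $\mathcal Mz=0$ identically once denominators are cleared.

There is a field embedding of $\C$ into $\overline{\C(\tau)}$ that fixes $k_0$ and sends $\tau_0$ to $\tau$. It carries the factorization of $\mathcal M_{\tau_0}$ to a factorization of $\mathcal M$ into first-order operators over $\overline{\C(t,\tau)}$. By Puiseux's theorem, this field embeds in the field of Puiseux series in $1/\tau$ over $\overline{\C(t)}$, on which $\partial_t$ acts coefficientwise. Now $\tau$ commutes with $\partial_t$, and the ring of operators over $\overline{\C(t)}$ has no zero divisors. Leading terms in $\tau$ therefore multiply. After clearing denominators, we can thus write
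$$
\mathcal M=\tau^J\mathcal M_\infty+\text{terms of lower degree in }\tau,
$$
where $\mathcal M_\infty\ne0$ is a product of operators of order at most one over $\overline{\C(t)}$.

Divide $\mathcal Mz=0$ by $\tau^J$ and by the denominator in \eqref{eq:limit}, and let $\tau\to\infty$. The convergence in \eqref{eq:limit} is locally bounded in $t$, so it holds in the sense of distributions. We obtain $\mathcal M_\infty Z_{d-1}(\omega'(t))=0$. Hence $Z_{d-1}(\omega'(t))$ is Liouvillian on a subinterval, and size $d-1$ is solvable.

\emph{Sizes one and two.} If $Z$ has a closed form, all sizes up to $d$ are solvable. Since $Z_1(t)=2K_p(t)$, the order $p$ must be a half-integer. Suppose also that $\beta=1$ and $d\ge2$. Writing the eigenvalues of a $2\times2$ matrix as $e^{s\pm r}$, we find
$$
Z_2(t,t)=C\iint e^{2ps}\,|\sinh r|\,e^{-2t\cosh s\cosh r}\dd r\dd s=\frac Ct\int\frac{e^{2ps-2t\cosh s}}{\cosh s}\dd s .
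$$
It follows that
$$
\frac{\mathrm d}{\mathrm dt}\{tZ_2(t,t)\}=-4C\,K_{2p}(2t).
$$
Solvability of size $2$ now forces $2p$ to be a half-integer. This is impossible when $p$ is a half-integer.
\end{proof}

\subsection{Algorithms}

Algorithm~\ref{alg:general} uses the procedures of Proposition~\ref{prop:env} and the constants $C_0$, $N$, and $\delta$ from the proof of Proposition~\ref{prop:main}. In both algorithms, the number of iterations is bounded in advance.

\begin{algorithm}[H]
\caption{Loopless sampler for an Euler family}\label{alg:general}
\begin{algorithmic}
\Require $\theta\in\Theta$ and $Z(\theta)$
\For{$i$ in $1$ to $N$}
\State propose $(v,x)$ from $q_+$, and draw $U\sim\mathrm{Unif}(0,1)$
\If{the proposal did not fail and $2C_0(1-\delta)\,U\,q_+(v,x)\le\tilde g(\theta,v,x)/Z(\theta)-\delta q_-(v,x)$}
\State \Return $x$
\EndIf
\EndFor
\State draw $(v,x)$ from $q_-$
\State \Return $x$
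\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Sampling from the complex $\mathrm{MGIG}_d^2(p,A,B)$ for $p=\pm1/2$}\label{alg:matrix}
\begin{algorithmic}
\Require $p\in\{-1/2,1/2\}$ and positive definite $A$, $B$
\State factor $A=RR^*$ and $R^*BR=V_0\Omega^2V_0^*$, with $V_0$ unitary and $\Omega$ positive diagonal
\State $\Lambda\gets(R^*)^{-1}V_0\Omega^{1/2}$
\State draw $Y$ as in Proposition~\ref{prop:shuster}
\State factor $Y^2=V\diag(z)V^*$, with $V$ unitary and $z_1>\dots>z_d$
\State $\sigma_i\gets z_i/(z_i+4)$ and $m_i\gets2p\sigma_i$ for $i=1,\dots,d$
\State if $d$ is odd, append $\sigma_{d+1}=m_{d+1}=0$
\State compute $\Gamma(m)^{-1}$ from \eqref{eq:gamma}
\For{$i$ in $1$ to $d$}
\State compute $\rho_i$ from \eqref{eq:rho}, set $s\gets\sqrt{\sigma_i}$, and draw $U\sim\mathrm{Unif}(0,1)$
\If{$U>(1+2ps)\{1+(s-m_i)\rho_i\}/2$}
\State $s\gets-s$
\EndIf
\State $m_i\gets s$ and $x_i\gets(1+s)/(1-s)$; update $\Gamma(m)^{-1}$
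\EndFor
\State \Return $\Lambda V\diag(x)V^*\Lambda^*$
\end{algorithmic}
\end{algorithm}

\end{document}
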